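# Quantum Rank Detection for Semirandom Symmetric Tensors via Koszul–Young Flattenings

Claude

*Autonomous unpublished manuscript*

**Abstract**

To detect rank $(2-\varepsilon)n$, the symmetric flattening of [LW] must have size $2^{\Omega(1/\varepsilon)}$. We show that a quantum computer can use it in polynomial time for $\varepsilon=n^{-\alpha}$, with any fixed $0<\alpha\le 1/6$, provided the first $n^{5\alpha}$ coordinates of the components are independent Gaussians. If the other coordinates are worst-case, subject to a polynomial norm bound and a robust linear independence condition, we estimate the number $r$ of components within $\tilde O(n^{1-4\alpha})$. If they are polynomially bounded and perturbed by inverse-polynomial Gaussian noise, we find $r$ exactly for all $r\le 2n-16n^{1-\alpha}$. We also decompose the $n^{5\alpha}$ slices that the algorithm reads.

## 1 Introduction

In [LW], Luo and Wein adapted the Koszul–Young flattenings of [LO13, KMW24] to tensors
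$$T=\sum_{\ell=1}^r a^{(\ell)}\otimes a^{(\ell)}\otimes a^{(\ell)},\qquad a^{(\ell)}\in\mathbb R^n .$$
They split each component as $(\hat a,\tilde a)$ with $\hat a\in\mathbb R^q$, $q=2p+1$, and build a matrix $M(T;p)$ from $q$ slices of $T$. For generic components, its rank determines $r$ up to $r=(2-\frac1{p+1})n-(6p+2)$. The matrix has $\binom qp(n-q)$ rows, so in polynomial time one can only take $p=O(\log n)$, which reaches $2n-\Theta(n/\log n)$.

*Can the flattening be used in polynomial time when $p$ is a power of $n$?* It is a sparse operator on $q+O(\log n)$ qubits, so a quantum computer need not write it down. However, quantum trace estimation only sees singular values above $1/\mathrm{poly}(n)$, and genericity gives no such lower bound. We prove that almost all nonzero singular values are this large when $\hat a$ is Gaussian and $\tilde a$ satisfies a robust independence condition. When some coordinates of $\tilde a$ are also slightly perturbed, we obtain $r$ exactly despite the exceptional singular values.

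The closest results are [LW] and [KMW24]. At rank $2n-O(n^{1-\alpha})$ their algorithms take time $2^{\Theta(n^\alpha)}$, and ours is polynomial. Their assumption of genericity is weaker than ours, and we prove no classical lower bound. The worst-case algorithm of [Siv26] stops near $3n/2$, and the smoothed algorithm of [BCMV14] at $n$. Fully random components can be recovered up to rank $n^{3/2}/\mathrm{polylog}\,n$ [MSS16]. For large $\alpha$ that result applies to the corner $\sum_\ell(\hat a^{(\ell)})^{\otimes3}$, but our algorithm is not given this corner, and $\alpha$ may be arbitrarily small. No linear flattening passes $2n$ [BR13, Buc26, Lov26].

Estimating a normalized rank by quantum trace estimation is a known idea [KL98, LGZ16, GCD22], usually applied under an assumed spectral gap. Hastings [Has20] used a bosonic operator to obtain a quartic speedup for tensor PCA. To our knowledge, Koszul–Young flattenings have not been used in a quantum algorithm before.

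Several ideas in the proofs are borrowed. Lemma 2.3 is a Lindeberg replacement argument. Lemma 2.4 quantifies an observation of Flanders [Fla62], using subharmonicity as in [CS83]. Lemma 2.5 is in the spirit of [FKN02]. Recovering a span of rank-1 matrices before the components follows [KMW24].

## 2 Rank Detection

Fix constants $0<\alpha\le1/6$ and $C_0\ge1$. Let $n$ be large and $r\le2n$, and put
$$\varepsilon=n^{-\alpha},\quad q=\lfloor\varepsilon^{-5}\rfloor,\quad s=\lceil\varepsilon n\rceil,\quad m=n-q-s,\quad m_0=m-s .$$
Write $a^{(\ell)}=(\hat a^{(\ell)},\tilde a^{(\ell)})\in\mathbb R^q\times\mathbb R^{n-q}$. The input consists of the entries $T_{i,j+q,k+q}$ with $i\le q$, which are the entries used in [LW]. We use the following assumptions.

- **(A1)** The $\hat a^{(\ell)}$ are independent $N(0,I_q)$ vectors, independent of the $\tilde a^{(\ell)}$.
- **(A2)** The $\tilde a^{(\ell)}$ have norm at most $n^{C_0}$. Let $B_0$ be the $m_0\times r$ matrix of their first $m_0$ coordinates. If each column is kept independently with probability $\frac12+\varepsilon$, then with probability at least $1-1/n$ the kept columns are independent, with least singular value at least $n^{-C_0}$.
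- **(A3)** The last $2s$ coordinates of each $\tilde a^{(\ell)}$ then receive independent $N(0,\rho^2)$ noise, where $n^{-C_0}\le\rho\le1$.

"With high probability" means with probability $1-o(1)$. We use a parameter $\delta=n^{-C}$, where the large constant $C$ is chosen last. The letter $K$ denotes a quantity $n^{O(1)}$ that may change from line to line, and whose exponent **does not depend on $C$**. With high probability $1\le\|\hat a^{(\ell)}\|\le n$ and $\|\tilde a^{(\ell)}\|\le K$ for all $\ell$. Set
$$\sigma=n^{-C_0-1},\qquad \kappa=n\varepsilon^4\log^2n,\qquad \eta=\varepsilon^3\log^4n .$$

Let $\Lambda=\bigoplus_p\Lambda^p\mathbb R^q$, let $c(x)\varphi=x\wedge\varphi$, and write $c_i=c(e_i)$. These operators anticommute, and $c(x)^*c(x)+c(x)c(x)^*=\|x\|^2$. Half the singular values of $c(x)$ equal $\|x\|$, a quarter of those of $c(x)c(x')$ equal $\|x\wedge x'\|$, and the rest vanish. On $\Lambda\otimes\mathbb R^k$ they act on the first factor.

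Put $\tau=2^{-q}\operatorname{tr}$ and $\|A\|_2^2=\tau(A^*A)$. The *mass* of a subspace, or of a set of eigenvalues, is its dimension or number divided by $2^q$. The *co-mass* of a subspace is the mass of its orthogonal complement.

We use the flattening in all degrees at once:
$$M_k=\sum_{i=1}^q c_i\otimes(T_{i,j+q,j'+q})_{j\le m,\;j'\le k}\;:\ \Lambda\otimes\mathbb R^k\to\Lambda\otimes\mathbb R^m .$$
When $q=2p+1$, its block from degree $p$ to degree $p+1$ is a submatrix of $M(T;p)^\top$.

Let $b^{(\ell)}$ be the first $m$ coordinates of $\tilde a^{(\ell)}$, let $X^{(\ell)}=\hat a^{(\ell)}b^{(\ell)\top}$, and let $y_j=(\tilde a^{(\ell)}_j)_\ell\in\mathbb R^r$. Define
$$\mathcal E=\bigoplus_\ell\,(\hat a^{(\ell)}\wedge\Lambda)\subset\Lambda\otimes\mathbb R^r,\qquad \mathsf Bv=\sum_\ell v_\ell\otimes b^{(\ell)}\quad(v\in\mathcal E).$$
The space $\mathcal E$ has mass $r/2$. We have $M_k=\mathsf B\mathsf C_k$, where $(\mathsf C_ku)_\ell=c(\hat a^{(\ell)})\sum_jy_{j\ell}u_j$. Let $\mathsf B_0$ be $\mathsf B$ with only the first $m_0$ coordinates kept.

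For a $q\times m$ matrix $X$ with columns $X_j$, set $\widehat X\varphi=\sum_jc(X_j)\varphi\otimes e_j$. The exact algorithm is as follows.

1. Choose $k\in\{m+1,\dots,m+s\}$ uniformly. Let $\Pi=\delta^2(\delta^2+M_kM_k^*)^{-1}$, and let $Z$ be the $k$-th diagonal block of $\delta^2(\delta^2+M_k^*M_k)^{-1}$.
2. Estimate, within $\delta$ in operator norm, the $qm\times qm$ matrix of the quadratic form $\mathcal Q(X)=\tau(Z\widehat X^*\Pi\widehat X)$.
3. Output the number of its eigenvalues below $\sqrt\delta$.

We identify positive semidefinite operators with quadratic forms. Call $H$ *contractive* if $c(x)^*Hc(x)\preceq H$ for all unit vectors $x$.

**Lemma 2.1.** *Suppose $c^2=0$, $cc^*+c^*c=1$, $H\succeq0$ and $c^*Hc\preceq H$. Then $S=(1+H)^{-1}$ satisfies*
$$cSc^*\preceq S,\qquad \|Sc-cS\|_2^2\le\tau\big(S(cc^*-c^*c)\big).$$
*If $H$ is contractive and degree-preserving on $\Lambda\otimes\mathbb R^k$, and $S_p$ is the degree-$p$ block of $S$, then $\operatorname{tr}S_p/\binom qp$ is nondecreasing in $p$.*

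*Proof.* The operator $S^{-1/2}cS^{1/2}$ is a contraction. So is its adjoint, which gives $cSc^*\preceq S$. Since $\langle v,(1-S)v\rangle=\min_w(\|v-w\|^2+\langle w,Hw\rangle)$, we also have $c^*(1-S)c\preceq1-S$. Hence
$$0\le\tau\big[(S-cSc^*)\big((1-S)-c^*(1-S)c\big)\big]=\tau\big(S(cc^*-c^*c)\big)-\|Sc-cS\|_2^2 .$$
For the last claim, compress $c_iSc_i^*\preceq S$ to the range of $c_i$ in degree $p+1$, take traces, and sum over $i$. This gives $(q-p)\operatorname{tr}S_p\le(p+1)\operatorname{tr}S_{p+1}$. $\square$

**Lemma 2.2.** *Let $H\succ0$ be contractive and degree-preserving on $\Lambda$. Let $h_p=\binom qp^{-1}\log\det H_p$, and let $d_p(a)$ be the log-determinant of the form $H$ on $a\wedge\Lambda^{p-1}$. For Gaussian $a$ and $1\le p\le q$,*
$$\tfrac pq\,h_p\ \le\ \tbinom qp^{-1}\,\mathbb E\,d_p(a)\ \le\ \tfrac pq\,h_{p-1}.$$

*Proof.* Normalize $a$, and let $P=c(a)c(a)^*$ be the projection onto $a\wedge\Lambda$. Concavity of the logarithm gives $d_p(a)\ge\operatorname{tr}(P\log H_p)$. Since $\mathbb EP=p/q$ on $\Lambda^p$, the lower bound follows.

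Next write $\Lambda^{p-1}=(a\wedge\Lambda^{p-2})\oplus\Lambda^{p-1}(a^\perp)$. The Schur complement on the second summand is $\varphi\mapsto\min_{\chi\in a\wedge\Lambda^{p-2}}H(\varphi+\chi)$. By contractivity it is at least $H(a\wedge\varphi)$. Thus $\log\det H_{p-1}\ge d_{p-1}(a)+d_p(a)$. Apply the lower bound to $d_{p-1}$ and use $(1-\frac{p-1}q)\binom q{p-1}=\frac pq\binom qp$. $\square$

**Lemma 2.3.** *Assume (A1) and (A2). With high probability, the singular values of $\mathsf B_0$ that are at least $\sigma$ have mass at least $r/2-\kappa$, and those of $M_m$ that are at least $\sigma^2$ have mass at least $r/2-2\kappa$.*

*Proof.* Let $u_1,\dots,u_r$ be independent and uniform in $[0,1]$. For $0\le j\le r$ and $t\in[0,1]$, define subspaces $E_\ell\subset\Lambda$ as follows. For $\ell\le j$, take $E_\ell=\hat a^{(\ell)}\wedge\Lambda$. For $\ell>j$, take $E_\ell=\Lambda$ if $u_\ell\le t$, and $E_\ell=0$ otherwise.

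For $\lambda\in\{\sigma,2\sigma\}$, let $F_j(p,\lambda)$ be $\binom qp^{-1}$ times the expected log-determinant of the form $\lambda^2\|v\|^2+\|B_0v\|^2$ on the degree-$p$ part of $\bigoplus_\ell E_\ell$, with $t=p/q$.

To compare $F_j$ with $F_{j-1}$, eliminate all summands but the $j$-th. The Schur complement is the restriction to $E_j$ of
$$H(\varphi)=\lambda^2\|\varphi\|^2+\min_{v\in\bigoplus_{\ell\ne j}E_\ell}\big(\lambda^2\|v\|^2+\|B_0(\varphi\otimes e_j+v)\|^2\big).$$
This form is contractive, because every $E_\ell$ is stable under every $c(x)$. It is independent of $\hat a^{(j)}$ and $u_j$, nonincreasing in $t$, and lies between $\lambda^2$ and $K$. Write $h(p,t)=\binom qp^{-1}\mathbb E\log\det H_p$. Lemma 2.2 gives
$$0\le F_j(p,\lambda)-F_{j-1}(p,\lambda)\le h\big(p-1,\tfrac pq\big)-h\big(p,\tfrac pq\big)\le h\big(p-1,\tfrac{p-1}q\big)-h\big(p,\tfrac pq\big).$$

The last expression telescopes in $p$. Sum over $j$ and over the $\Omega(\varepsilon^{-4})$ degrees with $\frac12+\frac\varepsilon2<\frac pq\le\frac12+\varepsilon$. For one of these degrees, $F_r(p,2\sigma)-F_0(p,2\sigma)=O(n\varepsilon^4\log n)$. Since $F_r(p,\sigma)\ge F_0(p,\sigma)$,
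$$F_r(p,2\sigma)-F_r(p,\sigma)\le F_0(p,2\sigma)-F_0(p,\sigma)+O(n\varepsilon^4\log n).$$
A singular value $z$ contributes $\log(1+3w)\in[w,3w]$ to such a difference, where $w=\sigma^2/(\sigma^2+z^2)$. The quantity $F_0$ concerns a random set of columns of $B_0$, so (A2) makes the $F_0$ difference $O(1)$.

Let $S=\sigma^2(\sigma^2+\mathsf B_0^*\mathsf B_0)^{-1}$, extended by zero outside $\mathcal E$. We have shown that $\mathbb E\operatorname{tr}S_p/\binom qp=O(n\varepsilon^4\log n)$. Now $S$ is the limit, as $R\to\infty$, of $(1+H)^{-1}$ for the contractive forms $H(v)=\|B_0v\|^2/\sigma^2+R\operatorname{dist}(v,\mathcal E)^2$. By Lemma 2.1 the same bound holds in all lower degrees. The higher degrees have total mass at most $re^{-\varepsilon^2q/2}=o(1)$. Thus $\mathbb E\,\tau(S)=O(n\varepsilon^4\log n)$, and Markov's inequality proves the first claim.

The first claim also holds for $\mathsf B$, which has more rows. We have $\mathsf C_m^*v=\sum_\ell c(\hat a^{(\ell)})^*v_\ell\otimes b^{(\ell)}$. The operator $c(a)^*$ maps $a\wedge\Lambda$ onto its orthogonal complement, multiplying norms by $\|a\|$. The Hodge star maps that complement isometrically back onto $a\wedge\Lambda$, for every $a$. Hence the first claim holds for $\mathsf C_m^*$ too, and the second follows from $M_m=\mathsf B\mathsf C_m$. $\square$

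The exceptional mass $\kappa$ is much larger than 1, so counting singular values does not determine $r$. The next lemma uses the noise in (A3) to confine the exceptions to a small subspace of $\Lambda$.

**Lemma 2.4.** *Let $A_1,\dots,A_r$ be operators from $\Lambda$ to a graded space, homogeneous of the same degree, with norms at most $K$ and joint range of mass at most $r/2$. Put $A(y)=\sum_\ell y_\ell A_\ell$ and $W_k=[A(y_1)\ \cdots\ A(y_k)]$. Suppose the singular values of $W_{k_0}$ that are at least $\sigma^2$ have mass at least $r/2-2\kappa$. Let $y_{k_0+1},\dots,y_{k_0+s}$ be fixed vectors of norm at most $K$ plus independent $N(0,\rho^2I)$ noise. Choose $k\in(k_0,k_0+s]$ uniformly, and define $\Pi,Z$ as in step 1 with $W_k$ in place of $M_k$. With high probability:*

*(a) the eigenvalues of $Z$ below $1/K$ have mass $O(\eta)$;*

*(b) $\tau(ZA_\ell^*\Pi A_\ell)\le K\delta$ for all $\ell$;*

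*(c) there is a graded subspace of $\Lambda$ of co-mass $O(\eta)$ on which $\|\Pi^{1/2}A_\ell\varphi\|\le K\delta\|\varphi\|$ for all $\ell$.*

*Proof.* (a) Let $\delta_0=\sigma^2/n$ and $L=\log(\delta_0^2/\delta^2)=O(\log n)$, and put
$$\Psi_k=\tau\log(1+W_kW_k^*/\delta^2)-\tau\log(1+W_kW_k^*/\delta_0^2).$$
Each nonzero singular value contributes between $0$ and $L$, and contributes at least $L-n^{-2}$ if it is at least $\sigma^2$. So $\Psi_{k_0+s}-\Psi_{k_0}\le2\kappa L+1$.

Let $G_\lambda=A(y_k)^*(\lambda^2+W_{k-1}W_{k-1}^*)^{-1}A(y_k)$. Then $Z=(1+G_\delta)^{-1}$, and
$$\Psi_k-\Psi_{k-1}=\tau\log(1+G_\delta)-\tau\log(1+G_{\delta_0}).$$
Since $G_{\delta_0}\preceq G_\delta$ and $\|G_{\delta_0}\|\le K$, this increment is at least the mass of the eigenvalues of $Z$ below $1/(3+3K)$. The average increment is $O(\varepsilon^3\log^3n)$, so Markov's inequality gives (a).

(b), (c) Put $Y_\ell=\delta^{-2}Z^{1/2}A_\ell^*\Pi A_\ell Z^{1/2}$. We claim that for all $h>0$,
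$$\mathbb E\,\tau\log(1+h^2Y_\ell)\le2h/\rho.\tag{1}$$
Fix everything except $z=y_{k\ell}$, and write $(\delta^2+W_{k-1}W_{k-1}^*)^{-1/2}A(y_k)=D_0+zD_1=:D$. Then
$$Z=(1+D^*D)^{-1},\qquad Y_\ell=Z^{1/2}D_1^*(1+DD^*)^{-1}D_1Z^{1/2}.$$
The function $f(z)=\tau\log(1+D^*D)$ is subharmonic on $\mathbb C$ and is at most $2\log|z|+O(1)$ at infinity. Its Riesz measure $\nu$ therefore has total mass at most 2.

Let $\Gamma_0=\binom 1D$, and decompose $\binom0{hD_1}=\Gamma_0E+\Gamma_1$ with $\Gamma_0^*\Gamma_1=0$. Then $\Gamma_1^*\Gamma_1=h^2D_1^*(1+DD^*)^{-1}D_1$. For $|w|=1$,
$$f(z+hw)=\tau\log\big((1+wE)^*\Gamma_0^*\Gamma_0(1+wE)+\Gamma_1^*\Gamma_1\big).$$
The right side is subharmonic in $w$, being the log-determinant of the Gram matrix of a holomorphic matrix. Its value at $w=0$ is $f(z)+\tau\log(1+h^2Y_\ell)$. By Jensen's formula,
$$\tau\log(1+h^2Y_\ell)\le\operatorname*{avg}_{|w|=1}f(z+hw)-f(z)=\int\log^+\frac h{|z-\zeta|}\,d\nu(\zeta).$$
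The integral of the last expression over real $z$ is at most $4h$. The density of $z$ is at most $1/(\rho\sqrt{2\pi})$, which proves (1).

Take $h=\delta/K$, so that $h^2Y_\ell\preceq1$. Then (1) gives $\mathbb E\,\delta^2\tau(Y_\ell)\le K\delta$, and (b) follows from Markov's inequality.

Now take $h=\rho/n^3$. With high probability, the eigenvalues above $h^{-2}$ of all the $Y_\ell$ have total mass at most $1/n$. Intersect the spectral subspaces $\{Y_\ell\le h^{-2}\}$ and $\{Z\ge1/K\}$. The image of this intersection under $Z^{1/2}$ satisfies (c). $\square$

The next lemma will show that an operator which nearly anticommutes with all $c(x)$ is close to some $c(x)$. Give $\Lambda^p\oplus\Lambda^{p+1}\subset\Lambda\oplus\Lambda$ degree $p$, and let $c(x)$ act on $\Lambda\oplus\Lambda$ as $\check c(x)=c(x)\oplus(-c(x))$.

**Lemma 2.5.** *Let $O:\Lambda\to\Lambda$ raise degree by one, and suppose $V=O(1+O^*O)^{-1}$ satisfies $\tau(c_i^*V)=0$ for all $i$. Let $H$ be a degree-preserving contractive form on $\Lambda\oplus\Lambda$. Let $U_1,U_2\subset\Lambda$ be graded subspaces of co-mass $O(\eta)$ with*
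$$H(\varphi,O\varphi)\le n^{-2}\|\varphi\|^2\quad(\varphi\in U_1),\qquad H(0,\psi)\ge\tfrac14n^2\|\psi\|^2\quad(\psi\in U_2).$$
*Then $\mu=\tau\big(O^*O(1+O^*O)^{-1}\big)$ satisfies $\mu(1-2\mu)\le O(\varepsilon^{1/2}\log^5n)$.*

*Proof.* Let $S=(1+H)^{-1}$, and let $\Gamma$ be the projection onto the graph of $O$. Its blocks are $\Gamma_{11}=(1+O^*O)^{-1}$, $\Gamma_{21}=V$ and $\Gamma_{22}=1-(1+OO^*)^{-1}$, and $\operatorname{tr}\Gamma_p=\binom qp$. Put
$$\xi_p=\operatorname{codim}_{\Lambda^p}U_1+\operatorname{codim}_{\Lambda^{p+1}}U_2+4n^{-2}\tbinom{q+1}{p+1}.$$
The two hypotheses on $H$ give $\operatorname{tr}(S\Gamma)_p\ge\binom qp-\xi_p$ and $\operatorname{tr}S_p\le\binom qp+\xi_p$. Since $2^{-q}\sum_p\xi_p=O(\eta)$, we obtain
$$\|S-\Gamma\|_2^2=O(\eta),\qquad \big|\operatorname{tr}S_p-\tbinom qp\big|\le\xi_p .$$

Let $\mathcal D=\sum_i\|S\check c_i-\check c_iS\|_2^2$. The operator $\sum_i(\check c_i\check c_i^*-\check c_i^*\check c_i)$ equals $2p-q$ on the first summand of degree $p$, and $2p-q+2$ on the second. We have $\sum_p(2p-q)\binom qp=0$, and the degrees with $|2p-q|>\sqrt q\log n$ have superpolynomially small mass. Lemma 2.1 therefore gives
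$$\mathcal D\le2^{-q}\sum_p(2p-q)\operatorname{tr}S_p+2\tau(S_{22})\le2\mu+O\big(\eta\sqrt q\log n+\sqrt\eta\big).\tag{2}$$

For a lower bound, use the $2q$ anticommuting involutions $c_i+c_i^*$ and $\mathrm i(c_i-c_i^*)$. Their ordered products $\gamma_I$ form an orthonormal basis of the operators on $\Lambda\otimes\mathbb C$. Let $A=\sum_IA_I\gamma_I$ be even or odd, and let $[\cdot,\cdot]$ be the commutator or anticommutator accordingly. Then
$$\sum_i\big(\|[A,c_i]\|_2^2+\|[A,c_i^*]\|_2^2\big)=2\sum_I|I|\,|A_I|^2 .$$
The blocks $S_{11},S_{22}$ are even and symmetric, and $S_{21}=S_{12}^*$ is odd. Expanding $\mathcal D$ by blocks gives
$$\mathcal D\ge2\|S_{11}-\tau(S_{11})\|_2^2+2\|S_{22}-\tau(S_{22})\|_2^2+6\|S_{21}^{\ge3}\|_2^2,$$
where the superscript keeps the terms with $|I|\ge3$.

Replacing $S$ by $\Gamma$ on the right costs $O(\sqrt\eta)$. The operator $V$ has no terms with $|I|=1$: we assumed $\tau(c_i^*V)=0$, and $\tau(c_iV)=0$ by degree. The operators $1-\Gamma_{11}$ and $\Gamma_{22}$ have the same spectrum, with first moment $\mu$ and second moment $\mu_2\le\mu$. Also $\|V\|_2^2=\mu-\mu_2$. Hence
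$$\mathcal D+O(\sqrt\eta)\ge4(\mu_2-\mu^2)+6(\mu-\mu_2)\ge4\mu-4\mu^2 .$$
Combining this with (2) finishes the proof. $\square$

**Lemma 2.6.** *With high probability, a polynomial-time quantum algorithm estimates $\tau(\Pi)$ and all entries of $\mathcal Q$ to any fixed inverse-polynomial accuracy. For $\tau(\Pi)$ this also holds with $k=m$.*

*Proof.* The matrix $\mathsf H=\begin{pmatrix}0&M_k\\M_k^*&0\end{pmatrix}$ acts on $q+O(\log n)$ qubits. Each row has at most $qn$ nonzero entries, each an input entry up to sign, and they can be listed in polynomial time. Sparse Hamiltonian simulation [BCK15] implements $e^{\mathrm it\mathsf H}$ for such a matrix in time polynomial in $n$, $|t|$ and the inverse error.

If $t$ has density $\frac\delta2e^{-\delta|t|}$, then $\mathbb E\,e^{\mathrm it\mathsf H}=\delta^2(\delta^2+\mathsf H^2)^{-1}$. Both $\Pi$ and $Z$ are blocks of this operator, and we may truncate at $|t|\le\delta^{-1}\log^2n$. With $E_{jj'}$ denoting matrix units, the entries of $\mathcal Q$ are
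$$\mathbb E_{t,t'}\,\tau\big(e^{\mathrm it\mathsf H}\,(c_i^*\otimes E_{m+k,j})\,e^{\mathrm it'\mathsf H}\,(c_{i'}\otimes E_{j',m+k})\big).$$
Each of the two inserted factors is a bounded linear combination of $O(1)$ efficiently implementable unitaries. The Hadamard test on a uniformly random basis state [KL98] estimates the normalized trace of a unitary within $\beta$ using $O(\beta^{-2}\log n)$ runs. The same method gives $\tau(\Pi)$. $\square$

## 3 Main results

**Theorem 3.1** (Approximate Rank Detection)**.** *Assume (A1) and (A2). A polynomial-time quantum algorithm, with high probability, outputs $r$ up to an additive error $O(n^{1-4\alpha}\log^2n)$.*

**Theorem 3.2** (Exact Rank Detection and Decomposition)**.** *Assume (A1), (A2) and (A3), and fix $C_1>0$. A polynomial-time quantum algorithm, with high probability, outputs $r$ and the terms $\hat a^{(\ell)}\otimes\tilde a^{(\ell)}\otimes\tilde a^{(\ell)}$, up to order and within error $n^{-C_1}$.*

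**Corollary 3.3.** *Assume (A1). Let the $\tilde a^{(\ell)}$ be arbitrary vectors of norm at most $n^{C_0}$, with independent $N(0,\rho^2)$ noise added to every coordinate, where $n^{-C_0}\le\rho\le1$. The conclusion of Theorem 3.2 holds whenever*
$$r\le2n-16n^{1-\alpha}.$$

The exponents in the running times depend on $C_0$ and $C_1$. For intuition, $\Pi$ is a soft projection onto the cokernel of the flattening. Thus $\mathcal Q(X)$ asks whether $\widehat X$ would be a redundant block column. The weight $Z$ discards the small part of $\Lambda$ on which this test is unreliable. We will show that the matrices passing the test form the $r$-dimensional space $\mathcal S=\operatorname{span}\{X^{(\ell)}\}$.

*Proof of Theorem 3.1.* Take $k=m$ and $\delta=\sigma^2/n$. The range of $M_m$ has mass at most $r/2$, so Lemma 2.3 gives
$$(r/2-2\kappa)(1-n^{-2})\le m-\tau(\Pi)\le r/2 .$$
Apply Lemma 2.6. $\square$

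*Proof of Theorem 3.2.* We apply Lemma 2.4 twice. Both times its hypothesis comes from Lemma 2.3.

First take $A_\ell=\widehat{X^{(\ell)}}$ and $k_0=m$, so that $W_k=M_k$. This gives (a) and (b) for the algorithm's $Z$ and $\Pi$. In particular $\mathcal Q(X^{(\ell)})\le K\delta$.

Second, for the analysis only, let $A_\ell\psi\in\mathcal E$ be the projection of $\psi$ onto $\hat a^{(\ell)}\wedge\Lambda$, placed in coordinate $\ell$, and take $k_0=m_0$. Then $W_{k_0}=\mathsf B_0^*$ and $W_kW_k^*\preceq\mathsf B^*\mathsf B$. Part (c) and Cauchy–Schwarz give a graded subspace $U_2$ of co-mass $O(\eta)$ with
$$|\langle\psi,v_\ell\rangle|\le K\|\psi\|\big(\|\mathsf Bv\|+\delta\|v\|\big)\qquad(\psi\in U_2,\ v\in\mathcal E,\ \ell\in[r]).\tag{3}$$

**Step 1: low degrees.** We claim that
$$\|w\|\le K\|\mathsf Bw\|\quad\text{for all $w\in\mathcal E$ of degree 1 or 2.}\tag{4}$$
Each nonzero $w_\ell$ is decomposable, so $w_\ell\wedge\Lambda$ has mass at least $1/4$ and meets $U_2$. Choose unit vectors $\psi\in U_2$ and $\varphi$ with $w_\ell\wedge\varphi=\|w_\ell\|\psi$. Applying (3) to $v=w\wedge\varphi$ gives $\|w_\ell\|\le K(\|\mathsf Bw\|+\delta\|w\|)$. This proves (4) once $C$ is large.

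In degree 1, (4) says that the $X^{(\ell)}$ are independent, with least singular value at least $1/K$. Hence $\dim\mathcal S=r$ and
$$\mathcal Q(X)\le K\delta\|X\|^2\qquad(X\in\mathcal S).\tag{5}$$

**Step 2: nothing else passes the test.** Let $X$ have unit Frobenius norm, and put $\theta=\delta+\sqrt{\mathcal Q(X)}$. We prove that
$$\operatorname{dist}(X,\mathcal S)\le K\theta.\tag{6}$$

The eigenvalues of $Z^{1/2}\widehat X^*\Pi\widehat XZ^{1/2}$ above $n\theta^2$ have mass at most $1/n$. Together with (a), this gives a graded subspace $U_1$ of co-mass $O(\eta)$ on which $\|\Pi^{1/2}\widehat X\varphi\|\le K\theta\|\varphi\|$.

For $\varphi\in U_1$, the vector $u=M_k^*(\delta^2+M_kM_k^*)^{-1}\widehat X\varphi$ satisfies
$$\|M_ku-\widehat X\varphi\|^2+\delta^2\|u\|^2=\|\Pi^{1/2}\widehat X\varphi\|^2 .$$
Set $R\varphi=\mathsf C_ku$, and let $R=0$ on $U_1^\perp$. Then $R:\Lambda\to\mathcal E$ raises degree by one, and for some $\theta_1=K\theta$,
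$$\|\mathsf BR\varphi-\widehat X\varphi\|^2+\delta^2\|R\varphi\|^2\le\theta_1^2\|\varphi\|^2\qquad(\varphi\in U_1).\tag{7}$$

Let $K_1\ge1$ be a polynomial bound on the $\ell_1$-norms of $y_1,\dots,y_m$. For $\|y\|_1\le K_1$, write $y\cdot v=\sum_\ell y_\ell v_\ell$ and $O_y\varphi=y\cdot R\varphi$. For $x\in\mathbb R^q$ and $t>0$, consider
$$H(\varphi,\psi)=\min_{v\in\mathcal E}\left\{\frac{\|\mathsf Bv-\widehat X\varphi\|^2+\delta^2\|v\|^2}{(n\theta_1)^2}+n^2\Big\|\psi-\frac{y\cdot v-c(x)\varphi}t\Big\|^2\right\}.$$
This form preserves degree. It is contractive: if $(\varphi,\psi)$ is replaced by $\check c(x')(\varphi,\psi)$, replace $v$ by $-c(x')v$.

Put $O=(O_y-c(x))/t$. By (7), $H(\varphi,O\varphi)\le n^{-2}\|\varphi\|^2$ on $U_1$. For $\psi\in U_2$, pair $\psi$ with $\psi-y\cdot v/t$ and with $y\cdot v/t$, where $v$ is the minimizer for $H(0,\psi)$. By (3),
$$\|\psi\|\le\Big(\frac1n+\frac{K\theta}t\Big)\sqrt{H(0,\psi)} .$$
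So both hypotheses on $H$ in Lemma 2.5 hold whenever $t\ge t_0$, for a suitable $t_0=K\theta\ge\theta_1$.

Now define
$$g(t)=\min_x\ \tau\log\Big(1+\frac{(O_y-c(x))^*(O_y-c(x))}{t^2}\Big).$$
At a minimizer, the vanishing of the gradient is exactly the condition $\tau(c_i^*V)=0$, so Lemma 2.5 applies. We have $\mu\le g(t)$. Keeping the same $x$ at scale $t/2$ shows that $g(t/2)\le g(t)+3\mu$. Therefore, for $t\ge t_0$,
$$g(t)\le\tfrac14\quad\Longrightarrow\quad g(t/2)\le g(t)+O(\varepsilon^{1/2}\log^5n).$$
Since $\|O_y\|\le K_1\theta_1/\delta$, we have $g(2^Jt_0)\le n^{-2}$ for some $J=O(\log n)$. Halving $J$ times gives $g(t_0)=o(1)$, uniformly in $y$. Thus for each $y$ there is a vector $x(y)$ with
$$\|(O_y-c(x(y)))\varphi\|\le t_0\|\varphi\|\quad\text{on a subspace of co-mass }o(1).\tag{8}$$

If $\|c(x)\varphi\|\le\beta\|\varphi\|$ on a subspace of co-mass below $1/2$, then $\|x\|\le\beta$. We use this, and its analogue for $c(x)c(x')$ with co-mass below $1/4$, to draw three conclusions from (8).

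- Since $O_y$ is linear in $y$, we have $\|x(0)\|\le t_0$. We also have $\|x(y+\beta e_\ell)-x(y)-\beta x(e_\ell)\|\le(2+|\beta|)t_0$ whenever both arguments have $\ell_1$-norm at most $K_1$.
- For $j\le m$, $O_{y_j}\varphi$ is the $j$-th component of $\mathsf BR\varphi$. So (7) gives $\|x(y_j)-X_j\|\le2t_0$.
- Since $c(\hat a^{(\ell)})O_{e_\ell}=0$, the vector $x(e_\ell)$ is within $t_0$ of the line through $\hat a^{(\ell)}$.

Build each $y_j$ one coordinate at a time. The first two conclusions give $\|X-\sum_\ell x(e_\ell)b^{(\ell)\top}\|\le K\theta$, and the third then gives (6).

**Step 3: the rank.** By (5), (6) and the min–max principle, $\mathcal Q$ has $r$ eigenvalues at most $K\delta$, and all its other eigenvalues are at least $1/K$. For large $C$, the algorithm therefore outputs $r$. It runs in polynomial time by Lemma 2.6. By (6), the low eigenspace of the estimated matrix is within $K\sqrt\delta$ of $\mathcal S$.

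**Step 4: the terms.** This step is classical. On $\mathbb R^q\otimes\mathcal S$, antisymmetrization of the two $\mathbb R^q$ factors sends $\sum_\ell x_\ell\otimes X^{(\ell)}$ to $\mathsf Bw$, where $w_\ell=x_\ell\wedge\hat a^{(\ell)}$. By (4), its kernel is $\mathcal S'=\operatorname{span}\{\hat a^{(\ell)}\otimes X^{(\ell)}\}$ and its nonzero singular values are at least $1/K$. So we can compute $\mathcal S'$ within $K\sqrt\delta$.

Contracting the first factor with $e_1$ and with $e_2$ gives maps $L_1,L_2:\mathcal S'\to\mathcal S$. The operator $L_1L_2^{-1}$ has eigenvectors $X^{(\ell)}$ and eigenvalues $\hat a_1^{(\ell)}/\hat a^{(\ell)}_2$. With high probability, the denominators have absolute value at least $1/K$ and the eigenvalues are $1/K$ apart. The eigenbasis has condition number at most $K$ by Step 1. Hence we recover the normalized $X^{(\ell)}$, up to sign, within $K\sqrt\delta$.

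Finally, solve the linear system $T_{i,j+q,j'+q}=\sum_\ell X^{(\ell)}_{ij}\tilde a^{(\ell)}_{j'}$, whose condition number is at most $K$. This yields each $\hat a^{(\ell)}\otimes b^{(\ell)}\otimes\tilde a^{(\ell)}$. Since $b^{(\ell)}$ is a part of $\tilde a^{(\ell)}$ with norm at least $1/K$, this determines $\hat a^{(\ell)}\otimes\tilde a^{(\ell)}\otimes\tilde a^{(\ell)}$ within $K\sqrt\delta$. Choose $C$ so that $K\sqrt\delta\le n^{-C_1}$. $\square$

*Proof of Corollary 3.3.* By Hoeffding's inequality, the random set in (A2) has size at most $(\frac12+\varepsilon)r+\varepsilon n\le n-5\varepsilon n\le m_0$, except with probability $e^{-\varepsilon^2n}$. Given such a set, each kept column is at distance at least $\rho n^{-5}$ from the span of the others, except with probability $n^{-5}$. So the least singular value is at least $\rho n^{-6}$, except with probability $O(n^{-4})$ over the set and the noise.

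By Markov's inequality, (A2) holds with high probability with $C_0+6$ in place of $C_0$. The noise in the last $2s$ coordinates is independent of $B_0$, so (A3) holds as well. $\square$
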